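\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\wT}{\widetilde{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\textbf{A short proof of signal recovery under the RIC and ROC condition with prior support information}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}\quad
Chen and Li proved that weighted $l_1$ minimization is stable and robust under a condition of the form $\delta_a+C\theta_{a,b}<1$, where $C$ depends on the quality of a support estimate. We give a short, self-contained proof of their theorem, for all its parameters and both noise models, with a slightly smaller error bound. The restricted orthogonality constant is used once, to bound the largest entries of a single vector. No decomposition into sparse vectors, comparison of constants of different orders, or inequality for power sums is needed. We also give a short treatment of the sharpness of the condition.

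\medskip
\noindent\textbf{Keywords}\quad
Compressed sensing, Weighted $l_1$ minimization, Restricted isometry constant, Restricted orthogonality constant, Duality

\medskip
\noindent\textbf{Mathematics Subject Classification (2020)}\quad 94A12, 90C25

\section{Introduction}

Compressed sensing \cite{CRT,D} is concerned with finding a signal $x\in\R^N$ from the data
\begin{equation}\label{model}
y=Ax+z,
\end{equation}
where the known matrix $A\in\R^{n\times N}$ typically has far fewer rows than columns. The signal is expected to be close to a $k$-sparse vector, that is, one with at most $k$ nonzero entries. The noise $z$ lies in a known set $\mathcal B$, which here is one of
\begin{equation}\label{noise}
\mathcal B^{l_2}(\varepsilon)=\{z:\|z\|_2\le\varepsilon\},\qquad
\mathcal B^{DS}(\varepsilon)=\{z:\|A^Tz\|_\infty\le\varepsilon\}.
\end{equation}
The usual estimator minimizes the $l_1$ norm among the vectors consistent with the data. Cand\`es and Tao \cite{CT} analyzed it through two families of constants.

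\begin{Definition}
For an integer $1\le a\le N$, the restricted isometry constant (RIC) $\delta_a$ is the least $\delta\ge0$ such that every $a$-sparse $u$ obeys
\[
(1-\delta)\|u\|_2^2\le\|Au\|_2^2\le(1+\delta)\|u\|_2^2 .
\]
\end{Definition}

\begin{Definition}
For positive integers $a,b$ with $a+b\le N$, the restricted orthogonality constant (ROC) $\theta_{a,b}$ is the least $\theta\ge0$ such that
\[
|\langle Au,Av\rangle|\le\theta\|u\|_2\|v\|_2
\]
whenever $u$ is $a$-sparse, $v$ is $b$-sparse and their supports do not meet.
\end{Definition}

Recovery by $l_1$ minimization was obtained successively under $\delta_k+\theta_{k,k}+\theta_{k,2k}<1$ \cite{CT}, under $\delta_{2k}+\theta_{k,2k}<1$ \cite{CT1}, and under $\delta_{1.25k}+\theta_{k,1.25k}<1$ \cite{CWX}. Cai and Zhang \cite{CZ2} then found a family of sharp conditions on $\delta_a$ and $\theta_{a,b}$, which includes $\delta_k+\theta_{k,k}<1$.

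When an estimate $\wT\subseteq\{1,\dots,N\}$ of the support is available, it is natural to penalize the entries in $\wT$ less. Vaswani and Lu \cite{VL} gave them weight zero, and Friedlander, Mansour, Saab and Y\i lmaz \cite{FMSY} allowed any weight $\omega\in[0,1]$. The resulting program is
\begin{equation}\label{prog}
\underset{x'\in\R^N}{\rm minimize}\quad\|x'\|_{1,\w}=\sum_i\w_i|x'_i|
\quad\text{subject to}\quad y-Ax'\in\mathcal B,
\qquad
\w_i=\begin{cases}\omega,&i\in\wT,\\ 1,&i\notin\wT.\end{cases}
\end{equation}
Chen and Li \cite{CL} extended the theorem of Cai and Zhang to \eqref{prog}. Their result is Theorem \ref{old} below.

Their proof splits the error into a sparse head $u$ and a tail $v$. The difficulty is to bound $\langle Au,Av\rangle$, since $v$ is not sparse. Besides a cone inequality from \cite{FMSY}, they import three lemmas: an ROC bound for a non-sparse vector \cite[Lemma 5.1]{CZ2}, a comparison of ROCs of different orders \cite[Lemma 1]{CWX}, and an inequality for power sums \cite[Lemma 5.3]{CZ1}, which they apply to a second splitting of the error. The simplest earlier treatment of $\langle Au,Av\rangle$ that we know is due to Xu and Xu \cite{XX}, who wrote it out for the unweighted, noiseless case with $a=b=k$. It expresses $v$ as a convex combination of sparse vectors, constructed by induction on the support; see also \cite{CZ}.

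In this paper we leave $v$ whole and work on the other side of the inner product $\langle A^TAu,v\rangle$. The ROC directly bounds the $b$ largest entries of $A^TAu$ outside the head, and a two-line inequality shows that only these entries matter. The same inequality bounds $\|v\|_1$, and so accounts for both of the maxima in the condition of Chen and Li. The error is split only once, and all three imported lemmas are dispensed with.

The individual ingredients are known. We keep from \cite{CZ2,CL} the plan of testing the measured error against $Au$, and we rederive the cone inequality of \cite{FMSY}. Reading the ROC as a bound on $A^TAu$ goes back to the construction of a dual certificate in \cite[proof of Lemma 2.1]{CT}. The two-line inequality is the classical duality for the Ky Fan norm (see \cite[Chapter IV]{B} or \cite{MPS}) followed by Cauchy--Schwarz. It is the dual counterpart of the decomposition in \cite{XX,CZ}, but its proof requires no construction. Our contribution is to combine these into a direct proof of the full theorem.

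Section \ref{sec2} fixes the notation and states the inequality and the theorem of Chen and Li. Section \ref{sec3} states our results, and Section \ref{sec4} contains the proofs, which rely on no outside result.

\section{Preliminaries}\label{sec2}

For $f\in\R^N$ and an index set $T$, the vector $f_T$ agrees with $f$ on $T$ and vanishes elsewhere, and $\one_T$ is the indicator vector of $T$. We write $f_{\max(p)}$ for $f_T$ when $T$ indexes $p$ entries of largest modulus, with ties broken arbitrarily.

Fix $x\in\R^N$ and integers $1\le a\le k\le N$ and $1\le b\le N-a$. Let $T_0$ be the support of $x_{\max(k)}$, and describe the support estimate by $|\wT|=\rho k$ and $|\wT\cap T_0|=\alpha\rho k$. Put
\[
\Delta=(T_0\setminus\wT)\cup(\wT\setminus T_0),\qquad
m=(1+\rho-2\alpha\rho)k=k+|\wT|-2|\wT\cap T_0|.
\]
Then $m$ is an integer and $|\Delta|\le m$, with equality if $|T_0|=k$. The distance of $x$ from sparsity is measured by
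\[
R=\|x_{T_0^c}\|_{1,\w}=\omega\|x_{T_0^c}\|_1+(1-\omega)\|x_{\wT^c\cap T_0^c}\|_1 .
\]
The parameters of \cite{CL}, where $C$ is written $C_{a,b,k}^{\alpha,\omega}$, are
\begin{gather*}
s=\lceil s_0\rceil,\qquad s_0=k-a+\omega k+(1-\omega)\max\{m,\sqrt{am}\},\\
C=\max\Big\{\frac{s}{\sqrt{ab}},\sqrt{\frac sa}\Big\},\qquad
d=\begin{cases}k,&\omega=1,\\ \max\{k,m\},&\omega<1.\end{cases}
\end{gather*}
The error bound of \cite{CL} divides by $s$, so we assume $s\ge1$; Remark \ref{zero} covers $s=0$. To handle the two noise models together, set
\[
\kappa=\sqrt{1+\delta_a}\ \text{ if }\mathcal B=\mathcal B^{l_2}(\varepsilon),\qquad
\kappa=\sqrt a\ \text{ if }\mathcal B=\mathcal B^{DS}(\varepsilon).
\]

Our only tool is the following inequality, which does not involve $A$.

\begin{Lemma}\label{key}
Let $p\le N$ and $q$ be positive integers, and let $f,v\in\R^N$ with $\|v\|_\infty\le\lambda$ and $\|v\|_1\le q\lambda$. Then
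\[
|\langle f,v\rangle|\le\lambda\max\Big\{\frac q{\sqrt p},\sqrt q\Big\}\,\|f_{\max(p)}\|_2 .
\]
\end{Lemma}

In this notation, the theorem to be reproved reads as follows.

\begin{Theorem}[\cite{CL}, Theorem 3.1]\label{old}
Let $\mathcal B$ be either set in \eqref{noise}, let $y=Ax+z$ with $z\in\mathcal B$, and let $\widehat x$ be a minimizer of \eqref{prog}. If
\begin{equation}\label{cond}
\gamma:=1-\delta_a-C\theta_{a,b}>0,
\end{equation}
then
\begin{equation}\label{oldbound}
\|\widehat x-x\|_2\le\frac{\kappa\sqrt{2d/a}}{\gamma}\,2\varepsilon
+\Big(\frac{\sqrt{2d}\,C\theta_{a,b}}{\gamma s}+\frac1{\sqrt d}\Big)2R .
\end{equation}
\end{Theorem}

\section{Main results}\label{sec3}

\begin{Theorem}\label{main}
Under the hypotheses of Theorem \ref{old}, for every $L\ge a+s$,
\begin{equation}\label{bound}
\|\widehat x-x\|_2\le\frac{\kappa\sqrt{L/a}}{\gamma}\,2\varepsilon
+\Big(\frac{\sqrt L\,C\theta_{a,b}}{\gamma s}+\frac1{2\sqrt L}\Big)2R .
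\end{equation}
The choice $L=2d$ is always allowed. Hence \eqref{oldbound} holds, even with $1/\sqrt{8d}$ in place of $1/\sqrt d$.
\end{Theorem}

In particular, a $k$-sparse signal is recovered exactly when $\varepsilon=0$.

\begin{Remark}\label{round}
The proof of Lemma \ref{key} does not need $q$ to be an integer, provided $\min\{p,q\}$ is one. So if $b\le s_0$, Theorem \ref{main} holds, by the same proof, with $s_0$ in place of $s$ everywhere, including in $C$. This weakens \eqref{cond} when $s_0$ is not an integer.
\end{Remark}

In a separate result \cite[Theorem 3.2]{CL}, Chen and Li state that recovery can fail when $\gamma=0$. Part (1) below contains that statement. Its matrix has a zero column, so we add part (2), which uses the construction of \cite{CZ2,CL} with a shorter verification.

\begin{Theorem}\label{sharp}
Let $|T_0|=k$ and $x=\one_{T_0}$.
\begin{description}
\item[\rm(1)] There is a matrix with $\delta_a+C\theta_{a,b}=1$ such that, in both noise models, for every $\varepsilon\ge0$ and $z\in\mathcal B$, some minimizer of \eqref{prog} satisfies $\|\widehat x-x\|_2\ge1$.
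\item[\rm(2)] Suppose that $m\le k$, $a\le s\le N-a$ and $s=k-a+\omega k+(1-\omega)m$. Then there is a matrix with $\delta_a+C\theta_{a,b}=1$ and $\delta_a<1$ for which \eqref{prog}, with $y=Ax$ and $\mathcal B=\{0\}$, has a minimizer other than $x$.
\end{description}
\end{Theorem}

\begin{Remark}
Some restriction on $s$ is necessary in (2). Suppose $b\le s_0<s$, $\delta_a<1$ and $\delta_a+C\theta_{a,b}=1$. Then $\theta_{a,b}>0$, so Remark \ref{round} still guarantees recovery. The inequalities $b\le s_0<s$ hold, for instance, when $k=3$, $a=b=2$, $\omega=1/2$ and $\wT=T_0$. The argument in the arXiv version of \cite{CL} overlooks such cases because it takes $\|\one_{T_0}\|_{1,\w}=k$, which fails if $\omega<1$ and $\wT$ meets $T_0$.
\end{Remark}

\section{Proofs}\label{sec4}

\begin{proof}[Proof of Lemma \ref{key}]
Order the coordinates so that $|f_1|\ge\dots\ge|f_N|$, and let $r=\min\{p,q\}$. Since $|v_i|\le\lambda\le q\lambda/r$,
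\begin{align*}
|\langle f,v\rangle|
&\le|f_r|\,\|v\|_1+\sum_{i\le r}(|f_i|-|f_r|)\,|v_i|\\
&\le q\lambda|f_r|+\frac{q\lambda}r\sum_{i\le r}(|f_i|-|f_r|)
=\frac{q\lambda}r\sum_{i\le r}|f_i|
\le\frac{q\lambda}{\sqrt r}\,\|f_{\max(p)}\|_2 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $h=\widehat x-x$, which we may assume is nonzero. Let $S$ index its $a$ entries of largest modulus, and put
\[
u=h_S,\qquad v=h_{S^c},\qquad t=\|u\|_2/\sqrt a>0 .
\]
As $t$ is the root mean square of these $a$ entries, $\|v\|_\infty\le t$.

\emph{The tail.} Since $x$ is feasible, $\|x+h\|_{1,\w}\le\|x\|_{1,\w}$. The triangle inequality then gives $\|h_{T_0^c}\|_{1,\w}\le\|h_{T_0}\|_{1,\w}+2R$. Adding $(1-\omega)\|h_{\wT\setminus T_0}\|_1$ to both sides, we get
\[
\|h_{T_0^c}\|_1\le\omega\|h_{T_0}\|_1+(1-\omega)\|h_\Delta\|_1+2R .
\]
If $|T|\le q$, Lemma \ref{key} for $h$ and $\operatorname{sgn}(h_T)$, with $p=a$ and $\lambda=1$, gives $\|h_T\|_1\le\max\{q,\sqrt{aq}\}\,t$; this is trivial for $q=0$. Hence $\|h_{T_0}\|_1\le kt$ and $\|h_\Delta\|_1\le\max\{m,\sqrt{am}\}\,t$. The $k-a$ largest entries of $v$ contribute at most $(k-a)t$ to $\|v\|_1$. The rest of $v$ consists of the $N-k$ smallest entries of $h$, which contribute at most $\|h_{T_0^c}\|_1$. Therefore
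\begin{equation}\label{tail}
\|v\|_1\le(k-a)t+\|h_{T_0^c}\|_1\le s_0t+2R\le st+2R .
\end{equation}

\emph{The cross term.} Let $g=(A^TAu)_{S^c}$. The vector $g_{\max(b)}$ is $b$-sparse and vanishes on $S$, so
\[
\|g_{\max(b)}\|_2^2=\langle Au,Ag_{\max(b)}\rangle\le\theta_{a,b}\|u\|_2\|g_{\max(b)}\|_2 .
\]
Thus $\|g_{\max(b)}\|_2\le\theta_{a,b}\|u\|_2$. By \eqref{tail}, Lemma \ref{key} applies to $g$ and $v$ with $p=b$, $q=s$ and $\lambda=t+2R/s$. It gives
\begin{equation}\label{cross}
|\langle Au,Av\rangle|=|\langle g,v\rangle|\le\sqrt a\,C\theta_{a,b}\,(t+2R/s)\,\|u\|_2 .
\end{equation}

\emph{The head.} The vector $Ah=(y-Ax)-(y-A\widehat x)$ is a difference of two elements of $\mathcal B$. Bounding $\langle Au,Ah\rangle$ by $\|Au\|_2\|Ah\|_2$ in the first noise model and by $\|u\|_1\|A^TAh\|_\infty$ in the second, we find $\langle Au,Ah\rangle\le2\varepsilon\kappa\|u\|_2$. Consequently
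\[
(1-\delta_a)\|u\|_2^2\le\langle Au,Ah\rangle-\langle Au,Av\rangle
\le\big(2\varepsilon\kappa+\sqrt a\,C\theta_{a,b}\,(t+2R/s)\big)\|u\|_2 .
\]
Dividing by $\sqrt a\,\|u\|_2$ and collecting the terms in $t$, we obtain
\begin{equation}\label{head}
\gamma t\le\frac{\kappa}{\sqrt a}\,2\varepsilon+\frac{C\theta_{a,b}}s\,2R .
\end{equation}

\emph{The whole error.} Using \eqref{tail} once more,
\[
\|h\|_2^2\le\|u\|_2^2+\|v\|_\infty\|v\|_1\le(a+s)t^2+2Rt\le\big(\sqrt L\,t+R/\sqrt L\big)^2 .
\]
Together with \eqref{head}, this proves \eqref{bound}. Finally, $a\le k\le d$, and $m\le d$ unless $\omega=1$. So $s_0$ is at most the integer $k-a+d$, and $a+s\le k+d\le2d$.
\end{proof}

\begin{Remark}\label{zero}
The value $s=0$ occurs only when $a=k$ and $\omega=m=0$. Then $C=0$ and the quotient $C/s$ in \eqref{oldbound} is undefined. In this case \eqref{tail} gives $|\langle g,v\rangle|\le\|g\|_\infty\|v\|_1\le2R\,\theta_{a,b}\|u\|_2$. Using this for \eqref{cross} shows that Theorem \ref{main} remains true with $C/s$ read as $1/\sqrt a$.
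\end{Remark}

\begin{proof}[Proof of Theorem \ref{sharp}]
(1) Pick $i\in T_0$, and let $A$ be the identity matrix with row $i$ deleted. Then $\delta_a=1$ and $\theta_{a,b}=0$. The constraint in \eqref{prog} leaves coordinate $i$ free and confines the others to a compact set. Hence there is a minimizer with $\widehat x_i=0$, whereas $x_i=1$.

(2) Let $L=a+s=k+\omega k+(1-\omega)m$. Since $m\le k$, we have $|T_0\cup\wT|\le k+m\le L\le N$. Choose $U\supseteq T_0\cup\wT$ with $|U|=L$, and set
\[
\xi=\one_U/\sqrt L,\qquad c=\frac{2L}{L+s},\qquad A=\sqrt c\,(I-\xi\xi^T),
\]
so that $\langle Au,Av\rangle=c\big(\langle u,v\rangle-\langle\xi,u\rangle\langle\xi,v\rangle\big)$.

Let $u$ be an $a$-sparse unit vector whose support has $i$ points in $U$. Then $\langle\xi,u\rangle^2\le i/L\le a/L$, so $cs/L\le\|Au\|_2^2\le c$. Since $c-1=1-cs/L$, we get $\delta_a\le1-cs/L<1$.

Next let $v$ be a $b$-sparse unit vector whose support avoids that of $u$ and has $j$ points in $U$. Then $|\langle Au,Av\rangle|\le c\sqrt{ij}/L$. Here $ij\le ab$, and also $ij\le i(L-i)\le as$ because $i\le a\le L/2$. As $C=s/\sqrt{a\min\{b,s\}}$, it follows that $C\theta_{a,b}\le cs/L$. Thus $\delta_a+C\theta_{a,b}\le1$.

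Finally, $A\one_U=0$, so $x-\one_U$ is feasible, and
\[
\|x-\one_U\|_{1,\w}=L-k-(1-\omega)|\wT\setminus T_0|
=\omega k+(1-\omega)|T_0\setminus\wT|=\|x\|_{1,\w}.
\]
The linear program \eqref{prog} therefore has a minimizer other than $x$. By Theorem \ref{main}, this forces $\delta_a+C\theta_{a,b}=1$.
\end{proof}

\end{document}
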